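# Optimal Rounding of von Mises-Fisher Samples for Exploring Large Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

Von Mises-Fisher exploration (vMF-exp) draws a random unit vector around the current state and rounds it to the nearest of $n$ action embeddings in $\mathbb R^d$. Bendada et al. (2025) showed that it asymptotically matches Boltzmann exploration (B-exp), after averaging over uniformly distributed embeddings. This paper determines how far that guarantee can be improved for a fixed set of embeddings when any rounding rule is allowed.

We first classify the embedding distributions for which the total variation error can vanish. Apart from point masses, they form a $d$-parameter family of Brownian exit laws, and only the uniform law remains when both methods use the same concentration $\kappa$. With equal concentrations, and for every set of embeddings that is not collapsed near one point, the optimal error is within constant factors of its discrepancy against convex functions. One nearest neighbor query on modified keys attains this error.

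For random uniform embeddings, the optimal error has order $m^{-1/2}$ if $d\le4$ and $m^{-2/(d-1)}$ if $d\ge6$, where $m=n\kappa^{-(d-1)/2}$. The error of vMF-exp itself stays bounded away from zero.

## 1 Introduction

A reinforcement learning agent with millions of actions cannot afford a softmax over all of them at every step. When actions and states are unit vectors, vMF-exp (Bendada et al., 2025) avoids this cost. It perturbs the state with von Mises-Fisher (vMF) noise and passes the result to a nearest neighbor engine. For i.i.d. uniform embeddings, its authors proved that the expected probability of a given action is asymptotically that of B-exp. Their expansion for vMF-exp has relative error $O(n^{-2/(d-1)})$ when $d>2$. They left clustered embeddings and inexact search open.

Consider their motivating application, music recommendation. A streaming service has one catalog and does not redraw it between requests. A song with a small Voronoi cell is therefore underexposed at every request, which an average over catalogs does not reveal. The service could compensate by changing its index. It would then want to know the best accuracy that any index can reach on its catalog.

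This paper answers that question. Our contributions are as follows:

- We classify the limiting embedding distributions for which a vMF sample, of any fixed concentration, can be rounded to a Boltzmann action with vanishing error.
- For equal concentrations, we prove matching upper and lower bounds on the optimal error of each individual catalog. The lower bound covers every search engine, whether exact, approximate or randomized. The upper bound uses one nearest neighbor query in dimension $d+3$.
- We deduce that $n^{-2/(d-1)}$ is the best possible order, even when both the catalog and the engine can be designed.
- For random uniform catalogs, we find the optimal rate jointly in $n$ and $\kappa$. It changes form at $d=5$, where our bounds differ by a logarithm.

Section 2 states the problem and reviews earlier work. Section 3 constructs the rounding rule, Section 4 presents the main results, and Section 5 concludes. All proofs are in the appendices.

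## 2 Preliminaries

### 2.1 Problem Formulation

**Notation.** Let $d\ge2$, let $\mathcal S$ be the unit sphere of $\mathbb R^d$, and let $\sigma$ be its uniform probability measure. A *catalog* is a list $\mathcal X_n=(X_1,\dots,X_n)\in\mathcal S^n$, with empirical measure $\mu_n=\frac1n\sum_i\delta_{X_i}$. Given a state $V\in\mathcal S$ and $\kappa>0$, the B-exp probabilities and the vMF density with respect to $\sigma$ are

$$
B_V(i)=\frac{e^{\kappa\langle V,X_i\rangle}}{\sum_j e^{\kappa\langle V,X_j\rangle}},\qquad f_{V,\kappa}(y)=\frac{e^{\kappa\langle V,y\rangle}}{Z(\kappa)},\qquad Z(\kappa)=\int e^{\kappa\langle V,y\rangle}d\sigma(y).
$$

A *rounding rule* is a family $r=(r_1,\dots,r_n)$ of nonnegative measurable functions on $\mathcal S$ that sum to one. The agent draws $\tilde V$ with density $f_{V,\kappa'}$ and selects action $i$ with probability $r_i(\tilde V)$. Its policy is

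$$
P^r_V(i)=\int r_i\,f_{V,\kappa'}\,d\sigma .
$$

The rule may depend arbitrarily on the catalog, $\kappa$ and $\kappa'$, but it sees the state only through $\tilde V$. For vMF-exp, $r_i$ is the indicator of the Voronoi cell of $X_i$.

**Objective.** With $\mathrm{TV}(P,B)=\frac12\sum_i|P(i)-B(i)|$, define

$$
\mathrm{err}_{\rm av}(r)=\int \mathrm{TV}(P^r_V,B_V)\,d\sigma(V),\qquad \mathrm{err}_{\max}(r)=\sup_{V\in\mathcal S}\mathrm{TV}(P^r_V,B_V).
$$

We seek $\mathrm{OPT}(\mathcal X_n)=\inf_r\mathrm{err}_{\rm av}(r)$. In the comparison of statistical experiments (Blackwell, 1953; Le Cam, 1964), $\inf_r\mathrm{err}_{\max}(r)$ is the deficiency of the vMF family relative to the Boltzmann family.

### 2.2 Limitations of Existing Results

**vMF-exp.** The guarantee of Bendada et al. (2025) takes expectations over the catalog before comparing probabilities, and keeps $\kappa$ fixed. Devroye et al. (2017) showed that the rescaled measure of a random Voronoi cell has a nondegenerate limit in fixed dimension. This is why averaging matters. Neither work considers other rounding rules.

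**Equal-area cells.** Semi-discrete optimal transport adds a bias to each score so that all cells have the same area (Aurenhammer et al., 1998). For fixed $\kappa'=\kappa$, this bounds the error by a multiple of the mean transport distance, which is always at least of order $n^{-1/(d-1)}$. We obtain the square of this rate for random catalogs with $d\ge6$, by also controlling the centroids of the cells.

**Other softmax samplers.** Mussmann et al. (2017) sample from a softmax by examining about $\sqrt n$ actions. Bendada and Salha-Galvan (2026) correct two-level softmax sampling and obtain asymptotic exactness for Gaussian clusters, at cost $O(d^2\sqrt n)$. Zharkov et al. (2026) prove upper and lower bounds on the number of retrieved keys needed to estimate attention, and also make use of lifted keys. These methods score candidates against the true state, so they do not address what can be recovered from the perturbed state alone.

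## 3 From Nearest Neighbors to Optimal Rounding

### 3.1 Lifted Rules

Let $\Phi(y)=(y,y_1^2,1,0)\in\mathbb R^{d+3}$. A *lifted rule* stores one unit key $\hat X_i\in\mathbb R^{d+3}$ per action and returns the index that maximizes $\langle\Phi(\tilde V),\hat X_i\rangle$. Like vMF-exp, it needs one vMF draw and one nearest neighbor query per decision.

To choose the keys, we describe the cell of action $i$ by its mass, displacement and spread:

$$
p_i=\int r_i\,d\sigma,\qquad z_i=\int r_i(y)(y-X_i)\,d\sigma(y),\qquad q_i=\tfrac12\int r_i(y)|y-X_i|^2d\sigma(y).
$$

Since all points lie on the sphere, the displacement controls the spread:

$$
q_i=-\langle z_i,X_i\rangle. \tag{1}
$$

For $\lambda\ge1$, we aim to minimize

$$
J_\lambda(r)=\sum_i\Big(|p_i-\tfrac1n|+\sqrt\lambda\,|z_i|+\lambda q_i\Big).
$$

### 3.2 Properties

The dual problem involves the affine scores

$$
\ell_i(y)=\beta_i+\langle w_i,y-X_i\rangle-\lambda(1-\langle X_i,y\rangle),\qquad |\beta_i|\le1,\quad |w_i|\le\sqrt\lambda, \tag{2}
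$$

and is the finite-dimensional concave program

$$
\Delta_\lambda=\max_{\beta,w}\Big\{\frac1n\sum_i\beta_i-\int\max_i\ell_i\,d\sigma\Big\}.
$$

**Proposition 3.1.** *For every catalog, every $\lambda\ge1$ and every $\varepsilon>0$, some lifted rule satisfies $J_\lambda(r)\le\Delta_\lambda+\varepsilon$.*

This adapts the duality for barycentric transport costs of Gozlan et al. (2017). The coordinate $y_1^2$ separates actions whose optimal affine scores coincide.

## 4 Theoretical Comparison: Rounded vMF Samples vs B-exp

### 4.1 Setting and Assumptions

The dimension $d$ is fixed. Our results involve two objects. The first is the *convex discrepancy* of a catalog:

$$
\mathcal D(\mathcal X_n)=\sup\Big\{\int\phi\,d\mu_n-\int\phi\,d\sigma\ :\ \phi:\mathbb R^d\to\mathbb R\text{ convex and 1-Lipschitz}\Big\}.
$$

The second is a family of distributions on $\mathcal S$. Let $\xi$ be a standard Brownian motion in $\mathbb R^d$ started at $0$. For $|b|<1$, let $\tau$ be the first time that $b+\xi_t$ reaches $\mathcal S$, and set

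$$
\omega_b(E)=\frac{\mathbb E\big[e^{-\kappa^2\tau/2}\,\mathbf 1_E(b+\xi_\tau)\big]}{\mathbb E\big[e^{-\kappa^2\tau/2}\big]}.
$$

Then $\omega_0=\sigma$. Each $\omega_b$ is symmetric about an axis. It has full support, since it is equivalent to harmonic measure.

### 4.2 Results

Our first and most general result allows the concentration of the sample to be tuned.

**Proposition 4.1.** *Fix $\kappa,\kappa'>0$. Consider a sequence of catalogs, of any sizes, whose empirical measures converge weakly to a law $\mu$ that is not a point mass. If*

$$
\mu=\omega_b\quad\text{for some $b$ with }|b|<1\text{ and }\kappa(1+|b|)\le\kappa', \tag{3}
$$

*then there are rules with $\mathrm{err}_{\max}\to0$. Otherwise, $\liminf\mathrm{OPT}>0$.*

From now on $\kappa'=\kappa$, as in Bendada et al. (2025). Condition (3) then reads $\mu=\sigma$. The next result gives the cost of any departure from uniformity, at every finite $n$.

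**Proposition 4.2.** *Let $\kappa'=\kappa>0$ and $\eta\in(0,1]$. There are constants $c=c(d,\kappa,\eta)>0$ and $C=C(\kappa)$ with the following property. For every $n$ and every catalog with $|\frac1n\sum_iX_i|\le1-\eta$, some lifted rule $r$ satisfies*

$$
c\,\mathcal D(\mathcal X_n)\ \le\ \mathrm{OPT}(\mathcal X_n)\ \le\ \mathrm{err}_{\max}(r)\ \le\ C\,\mathcal D(\mathcal X_n).
$$

Only the lower bound uses the condition on the mean, and it cannot be dropped. If all embeddings coincide, then B-exp ignores the state and $\mathrm{OPT}=0$, while $\mathcal D\ge1$.

**Corollary 4.3.** *Fix $\kappa'=\kappa>0$. As $n\to\infty$, the infimum of $\mathrm{OPT}(\mathcal X_n)$ over catalogs with $|\frac1n\sum_iX_i|\le\frac12$ is $\Theta(n^{-2/(d-1)})$.*

Finally, we return to random catalogs and let $\kappa$ grow with $n$. The relevant size is

$$
m=n\,\kappa^{-(d-1)/2}.
$$

Up to constants, this is the expected number of embeddings within distance $\kappa^{-1/2}$ of the state. Let $\mathrm{OPT}_{\rm lift}$ be the infimum of $\mathrm{err}_{\rm av}$ over lifted rules.

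**Proposition 4.4.** *There are constants $c,C,m_0>0$, depending only on $d$, with the following property. Let $X_1,\dots,X_n$ be i.i.d. with law $\sigma$, let $\kappa'=\kappa\ge1$, and assume $m\ge m_0$. Then*

$$
c\big(m^{-1/2}+m^{-2/(d-1)}\big)\le\mathbb E\,\mathrm{OPT}\le\mathbb E\,\mathrm{OPT}_{\rm lift}\le C\begin{cases}m^{-1/2}&\text{if }d\le4,\\ m^{-1/2}\log m&\text{if }d=5,\\ m^{-2/(d-1)}&\text{if }d\ge6.\end{cases}
$$

*In contrast, vMF-exp satisfies $\mathbb E\,\mathrm{err}_{\rm av}\ge c$.*

### 4.3 Discussion

**Clustered embeddings.** Proposition 4.1 excludes every law without full support, apart from point masses, and every law without an axis of symmetry. It also excludes every non-uniform law with mean zero, because $\omega_b$ has nonzero mean for $b\ne0$ by Equation (9). For such embeddings, no fixed concentration and no search engine recovers B-exp.

**The exponent $2/(d-1)$.** The correction term of Bendada et al. (2025) comes from the quantity $1-\int\max_i\langle X_i,y\rangle\,d\sigma(y)$. This is the value of one test function in the definition of $\mathcal D$. For $d\ge6$, that function is optimal up to a constant on random catalogs, and a lifted rule achieves their rate without averaging the probabilities. For $d\le4$, density fluctuations dominate, and no rule achieves their rate.

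**Large concentration.** The condition $m\ge m_0$ allows $\kappa$ up to a constant multiple of $n^{2/(d-1)}$. This is the scale at which softmax weights condense on finitely many points (Bruno et al., 2026).

**Limitations and future work.** We do not settle the logarithm at $d=5$, or the rates when $\kappa'>\kappa$. The rule that proves sufficiency in Proposition 4.1 is randomized and is not a lifted rule. The constant $c$ in Proposition 4.2 comes partly from compactness and is not explicit. We also do not track the dependence on $d$ or the cost of computing the keys, and we report no experiments.

## 5 Conclusion

With equal concentrations, the accuracy with which a vMF sample can imitate B-exp on a fixed, non-collapsed catalog is given by the convex discrepancy of that catalog. One nearest neighbor query on suitable keys reaches this accuracy, and no engine improves on it by more than a constant factor. Increasing the concentration adds only a $d$-parameter family to the admissible embedding distributions. For all other non-degenerate distributions, an accurate sampler needs more information about the state than one such sample contains.

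# Appendix

Appendix A treats lifted rules. Appendices B, C and D prove the results of Section 4. We use the following standard facts.

**Moments.** The function $A=Z'/Z$ is strictly increasing, with $A(0)=0$. For $p\in\mathbb R^d$,

$$
\int e^{\langle V,p\rangle}d\sigma(V)=Z(|p|),\qquad \int Ve^{\langle V,p\rangle}d\sigma(V)=Z(|p|)A(|p|)\frac p{|p|}, \tag{4}
$$

where the last expression is $0$ at $p=0$.

**Volumes.** A Euclidean ball of radius $s$ has $\sigma$-measure at most $C_ds^{d-1}$. Its measure is at least $c_ds^{d-1}$ if it is centered on $\mathcal S$ and $s\le2$. By a union bound, every catalog satisfies

$$
\sigma\{y:\operatorname{dist}(y,\mathcal X_n)\ge c_dn^{-1/(d-1)}\}\ge\tfrac12. \tag{5}
$$

**Partitions.** For every $N$, the sphere has a partition into $N$ regions of measure $1/N$ and diameter at most $C_dN^{-1/(d-1)}$ (Leopardi, 2009).

When $\kappa'=\kappa$, we write

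$$
g(V,y)=e^{-\kappa|V-y|^2/2},\qquad \zeta=e^{-\kappa}Z(\kappa),\qquad f_V=g(V,\cdot)/\zeta,\qquad W(V)=\frac1n\sum_if_V(X_i).
$$

Thus $f_V$ extends $f_{V,\kappa}$ to $\mathbb R^d$, and $B_V(i)=f_V(X_i)/(nW(V))$. For $\kappa\ge1$ and $u\in\mathbb R^d$, the volume bounds give

$$
c_d\kappa^{-(d-1)/2}\le\zeta\le C_d\kappa^{-(d-1)/2},\qquad \int e^{-\kappa|V-u|^2/4}d\sigma(V)\le C_d\zeta. \tag{6}
$$

We write $\mathcal W_1$ for the 1-Wasserstein distance, which metrizes weak convergence on $\mathcal S$.

## A Construction of Lifted Rules (Proof of Proposition 3.1)

### A.1 Choice of the Keys

For $(\beta,w)$ as in (2), put $\ell_i^\varepsilon(y)=\ell_i(y)+\varepsilon\frac in y_1^2$ and

$$
L(r;\beta,w)=\frac1n\sum_i\beta_i-\sum_i\int r_i\,\ell_i^\varepsilon\,d\sigma .
$$

Rules form a convex, weak-* compact subset of $L^\infty(\sigma)^n$. The parameters $(\beta,w)$ range over a compact convex set, and $L$ is affine and continuous in each argument. By the minimax theorem, $L$ has a saddle point $(r^*;\beta^*,w^*)$.

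Without its $\varepsilon$ term, $L$ equals $\sum_i[\beta_i(\frac1n-p_i)-\langle w_i,z_i\rangle+\lambda q_i]$, whose maximum over $(\beta,w)$ is $J_\lambda(r)$. The $\varepsilon$ term lies in $[-\varepsilon,0]$. Hence

$$
J_\lambda(r^*)-\varepsilon\le\max_{\beta,w}L(r^*;\beta,w)=\min_rL(r;\beta^*,w^*)\le\Delta_\lambda .
$$

Since $r^*$ minimizes $L(\cdot\,;\beta^*,w^*)$, it selects only maximizers of $i\mapsto\ell_i^\varepsilon(y)$, for almost every $y$. For $i\ne j$, the polynomial $\ell^\varepsilon_i-\ell^\varepsilon_j$ has a nonconstant even part on $\mathcal S$, so it vanishes only on a $\sigma$-null set. The maximizer is therefore unique almost everywhere. Finally,

$$
\ell^\varepsilon_i(y)=\big\langle\Phi(y),\ (w^*_i+\lambda X_i,\ \varepsilon i/n,\ \beta^*_i-\langle w^*_i,X_i\rangle-\lambda,\ t_i)\big\rangle
$$

for any $t_i$. As in Bachrach et al. (2014), choose the $t_i$ so that these $n$ vectors have equal norms, and then normalize them. This shows that $r^*$ is a lifted rule. ∎

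### A.2 From Moments to Total Variation

**Lemma A.1.** *Let $\kappa'=\kappa$. Every rule satisfies $\mathrm{err}_{\max}(r)\le C_\kappa J_1(r)$. If $\kappa\ge1$, it also satisfies $\mathrm{err}_{\rm av}(r)\le C_dJ_\kappa(r)$.*

*Proof.* Let $E(V)=\sum_i|P^r_V(i)-f_V(X_i)/n|$. We have

$$
\sum_i|B_V(i)-f_V(X_i)/n|=|1-W(V)|\le E(V), \tag{7}
$$

so $\mathrm{TV}(P^r_V,B_V)\le E(V)$. Taylor's formula at $X_i$ gives

$$
P^r_V(i)-\tfrac1nf_V(X_i)=(p_i-\tfrac1n)f_V(X_i)+\langle\nabla f_V(X_i),z_i\rangle+R_i(V),
$$

$$
|R_i(V)|\le\int r_i(y)|y-X_i|^2\int_0^1\big\|\nabla^2f_V(X_i+s(y-X_i))\big\|\,ds\,d\sigma(y).
$$

For $j=0,1,2$, we have $\|\nabla^jf_V(u)\|\le C\kappa^{j/2}\zeta^{-1}e^{-\kappa|V-u|^2/4}$ with an absolute constant $C$. The first claim follows because $\zeta\ge e^{-2\kappa}$. The second follows by integrating over $V$ and applying (6). ∎

## B Admissible Embedding Distributions (Proof of Proposition 4.1)

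Write $M(V)=\int e^{\kappa\langle V,x\rangle}d\mu(x)$. For $V\in\mathcal S$, the process $N_t=e^{\kappa\langle V,\xi_t\rangle-\kappa^2t/2}$ is a martingale. It is bounded up to the exit time of any ball, so optional stopping applies at such times.

### B.1 Necessity

Suppose that $\liminf\mathrm{OPT}=0$. We show that (3) holds.

**Step 1: a limiting identity.** Take a subsequence of catalogs, with rules $r^{(k)}$ whose average errors tend to $0$. Let $\pi_k$ be the law of $(X_I,Y)$, where $Y\sim\sigma$ and $I$ is drawn from $r^{(k)}(Y)$. Passing to a further subsequence, assume that $\pi_k\to\pi$ weakly.

Let $u:\mathcal S\to\mathbb C$ be continuous. The functions $V\mapsto\sum_iu(X_i)(P_V^{r^{(k)}}(i)-B_V(i))$ tend to $0$ in $L^1(\sigma)$. They also converge pointwise to the continuous function

$$
V\mapsto\int u(x)f_{V,\kappa'}(y)\,d\pi(x,y)-\frac1{M(V)}\int u(x)e^{\kappa\langle V,x\rangle}d\mu(x).
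$$

Therefore, for every $V\in\mathcal S$,

$$
M(V)\int u(x)e^{\kappa'\langle V,y\rangle}d\pi(x,y)=Z(\kappa')\int u(x)e^{\kappa\langle V,x\rangle}d\mu(x). \tag{8}
$$

**Step 2: $\log M$ is affine on $\mathcal S$.** We combine the absence of zeros with a growth bound, as in the classical proof of Cramér's decomposition theorem.

Fix orthonormal vectors $v,v'$. Put $V(\theta)=v\cos\theta+v'\sin\theta$ for $\theta\in\mathbb C$, and extend the inner product bilinearly. For each $u$, both sides of (8) are entire in $\theta$, so (8) holds at $V(\theta)$ for all complex $\theta$.

Given $\theta_0\in\mathbb C$, choose $u(x)=e^{-\kappa\langle V(\theta_0),x\rangle}$. The right side of (8) at $\theta_0$ is then $Z(\kappa')$, so $M(V(\theta_0))\neq0$.

We can thus write $M(V(\theta))=e^{H(\theta)}$, with $H$ entire and real on $\mathbb R$. The function $H$ is $2\pi$-periodic on $\mathbb R$, hence on $\mathbb C$. It has an everywhere convergent expansion $H(\theta)=\sum_{j\in\mathbb Z}H_je^{\mathrm ij\theta}$.

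For real $s,t$, we have $\operatorname{Re}V(s+\mathrm it)=V(s)\cosh t$, so $|M(V(s+\mathrm it))|\le e^{\kappa\cosh t}$. Using $\overline{H(\theta)}=H(\bar\theta)$, we obtain

$$
0\le\kappa\cosh t-\operatorname{Re}H(s+\mathrm it)=\kappa\cosh t-\sum_jH_j\cosh(jt)e^{\mathrm ijs}.
$$

The Fourier coefficients of a nonnegative function are bounded by its mean. Hence $|H_j|\cosh(jt)\le\kappa\cosh t-H_0$ for $j\ne0$. Letting $t\to\infty$ gives $H_j=0$ for $|j|\ge2$.

So $\log M$ is affine on every great circle. Its even part is constant on each great circle, hence on $\mathcal S$. The 1-homogeneous extension of its odd part is linear on every plane through the origin, hence linear. Consequently,

$$
M(V)=\gamma\,e^{\kappa\langle V,b\rangle}\quad\text{on }\mathcal S,\qquad\text{for some }\gamma>0,\ b\in\mathbb R^d .
$$

**Step 3: $\mu=\omega_b$.** Integrate the last identity against $1$ and against $V$. By (4),

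$$
\gamma=\frac{Z(\kappa)}{Z(\kappa|b|)},\qquad A(\kappa|b|)=A(\kappa)\,\Big|\int x\,d\mu(x)\Big|. \tag{9}
$$

As $\mu$ is not a point mass, its mean has norm less than $1$. Thus $|b|<1$.

Since $\mathbb EN_\tau=1$, the function $V\mapsto\int e^{\kappa\langle V,x\rangle}d\omega_b(x)$ is also a multiple of $e^{\kappa\langle V,b\rangle}$ on $\mathcal S$. The computation leading to (9) applies to it, so the multiple is again $\gamma$. Hence $\rho=\mu-\omega_b$ satisfies $\int e^{\kappa\langle V,x\rangle}d\rho(x)=0$ for all $V\in\mathcal S$. Integrating against $\rho(dV)$ gives

$$
\sum_{j\ge0}\frac{\kappa^j}{j!}\Big|\int x^{\otimes j}d\rho(x)\Big|^2=0.
$$

All moments of $\rho$ vanish, so $\rho=0$.

**Step 4: the constraint on $b$.** Equation (8) now reads

$$
\gamma\int u(x)e^{\kappa'\langle V,y\rangle}d\pi(x,y)=Z(\kappa')\int u(x)e^{\kappa\langle V,x-b\rangle}d\omega_b(x).
$$

Take $u\ge0$ and $v\in\mathcal S$. Multiply by $A(\kappa')-\langle V,v\rangle$ and integrate over $V$. By (4), the left side becomes

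$$
\gamma Z(\kappa')A(\kappa')\int u(x)(1-\langle v,y\rangle)\,d\pi\ge0.
$$

The right side is therefore nonnegative for every such $u$. As $\omega_b$ has full support, it follows that

$$
A(\kappa')\ge A(\kappa|x-b|)\,\frac{\langle v,x-b\rangle}{|x-b|}\qquad\text{for all }x,v\in\mathcal S .
$$

Choosing $v=(x-b)/|x-b|$ gives $\kappa|x-b|\le\kappa'$. Maximizing over $x$ gives $\kappa(1+|b|)\le\kappa'$.

### B.2 Sufficiency

Assume (3). We build on the representation of the vMF law as the exit law of Brownian motion with drift (see Kent, 1978).

Let $\tau'$ be the first time that $|\xi_t|=\kappa'/\kappa$. Since $1+|b|\le\kappa'/\kappa$, we have $\tau\le\tau'$. Put $X=b+\xi_\tau$ and $Y=(\kappa/\kappa')\xi_{\tau'}$, and define a measure on $\mathcal S\times\mathcal S$ by

$$
\pi(E)=Z(\kappa')\,\mathbb E\big[e^{-\kappa^2\tau'/2}\mathbf 1_E(X,Y)\big].
$$

For bounded measurable $u$, optional stopping gives

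$$
\int u(x)f_{V,\kappa'}(y)\,d\pi=\mathbb E[u(X)N_{\tau'}]=\mathbb E[u(X)N_\tau]=\frac1{M(V)}\int u(x)e^{\kappa\langle V,x\rangle}d\omega_b(x). \tag{10}
$$

Taking $u=1$ and averaging over $V$ shows that $\pi$ is a probability measure. Its second marginal is rotation invariant, so it equals $\sigma$.

Given $\tilde V$, first draw $x$ from the conditional law of $\pi$ given $y=\tilde V$. By (10), $x$ has density $e^{\kappa\langle V,x\rangle}/M(V)$ with respect to $\omega_b$. Then move $x$ to a catalog point using a $\mathcal W_1$-optimal coupling of $\omega_b$ and $\mu_n$, choosing uniformly among repeated embeddings. Neither step uses $V$.

The density above is $\kappa e^{2\kappa}$-Lipschitz on $\mathcal S$. The resulting policy is thus within $\ell_1$ distance $\kappa e^{2\kappa}\mathcal W_1(\mu_n,\omega_b)$ of the vector $\big(e^{\kappa\langle V,X_i\rangle}/(nM(V))\big)_i$. Normalizing that vector as in (7) yields

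$$
\mathrm{err}_{\max}\le\kappa e^{2\kappa}\,\mathcal W_1(\mu_n,\omega_b)\to0.\qquad∎
$$

## C Optimal Error on a Given Catalog (Proofs of Proposition 4.2 and Corollary 4.3)

### C.1 Intermediary Lemma

**Lemma C.1.** *For every catalog, the following hold.*

1. *Every rule satisfies $\mathcal D\le\sum_i(|p_i-\frac1n|+|z_i|)$.*
2. *If $u$ is $C^2$ with $|\nabla u|\le L$ and $\|\nabla^2u\|\le L$ on the closed unit ball, then $|\int u\,d(\mu_n-\sigma)|\le2L\mathcal D$.*
3. *$c_dn^{-2/(d-1)}\le\mathcal D\le\mathcal W_1(\mu_n,\sigma)\le2$.*

*Proof.* For (1), let $\phi$ be convex and 1-Lipschitz. We may assume $\phi(0)=0$, so that $|\phi(X_i)|\le1$. The subgradient inequality at $X_i$ gives $\int r_i\phi\,d\sigma\ge p_i\phi(X_i)-|z_i|$. Summing over $i$ proves the claim.

For (2), the functions $\pm u+\frac L2|y|^2$ are convex and $2L$-Lipschitz on the ball. Infimal convolution with $2L|\cdot|$ extends them to $\mathbb R^d$ with the same properties. The added term is constant on $\mathcal S$.

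For (3), the function $\phi(y)=\max_i\langle X_i,y\rangle$ gives $\mathcal D\ge\frac12\int\operatorname{dist}(y,\mathcal X_n)^2d\sigma(y)$, and (5) applies. The upper bounds are immediate. ∎

### C.2 Upper Bound

For $\lambda=1$, the function $\phi=\max_i\ell_i$ is convex and 2-Lipschitz, and $\phi(X_i)\ge\beta_i$. Hence $\Delta_1\le2\mathcal D$. Proposition 3.1 with $\varepsilon=\mathcal D>0$ and Lemma A.1 give a lifted rule with $\mathrm{err}_{\max}\le3C_\kappa\mathcal D$.

### C.3 Lower Bound for Small Discrepancy

In this subsection, constants depend only on $d$ and $\kappa$. Fix a rule, and put $\delta=2\,\mathrm{err}_{\rm av}(r)$, $Q=\sum_iq_i$ and $a=A(\kappa)$.

**Spread.** Define

$$
U(V)=\int(\langle V,x\rangle-a)f_V(x)\,d\mu_n(x).
$$

By (4), the integrand has mean zero under $\sigma$ in each of $x$ and $V$. So $\int U\,d\sigma=0$, and Lemma C.1(2) gives $|U|\le C\mathcal D$. The same lemma gives $|W-1|\le C\mathcal D$. Since $W\ge e^{-2\kappa}$,

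$$
\Big|\int\frac UW\,d\sigma\Big|=\Big|\int U\Big(\frac1W-1\Big)d\sigma\Big|\le C\mathcal D^2 .
$$

Next, compute the mean similarity between state and action under each policy:

$$
\int\sum_i\langle V,X_i\rangle P^r_V(i)\,d\sigma(V)=a(1-Q),\qquad \int\sum_i\langle V,X_i\rangle B_V(i)\,d\sigma(V)=a+\int\frac UW\,d\sigma .
$$

These two numbers differ by at most $\delta$. Therefore

$$
Q\le Ct,\qquad\text{where } t=\delta+\mathcal D^2. \tag{11}
$$

**Masses and displacements.** Taylor's formula gives

$$
\frac{P^r_V(i)}{f_V(X_i)}=\int r_i(y)e^{\kappa\langle V,y-X_i\rangle}d\sigma(y)=p_i+\kappa\langle V,z_i\rangle+O(q_i).
$$

On the other hand, $B_V(i)/f_V(X_i)=1/(nW(V))$, which does not depend on $i$. Using $f_V(X_i)\ge e^{-2\kappa}$ and (11), we get

$$
\sum_i\int\Big|p_i+\kappa\langle V,z_i\rangle-\frac1{nW(V)}\Big|\,d\sigma(V)\le Ct .
$$

Integrate the expression inside the absolute value against $1$ and against $V$. With $\alpha=\int W^{-1}d\sigma$ and $z=\frac d\kappa\int VW(V)^{-1}d\sigma(V)$, this yields

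$$
\sum_i|p_i-\alpha/n|+\sum_i|z_i-z/n|\le Ct. \tag{12}
$$

Since $\sum_ip_i=1$, we have $|\alpha-1|\le Ct$. By (1), (11) and (12), we also have $\frac1n\sum_i|\langle z,X_i\rangle|\le Ct$. For every unit vector $v$, Lemma C.1(2) gives

$$
\frac1n\sum_i|\langle v,X_i\rangle|\ge\int\langle v,x\rangle^2d\mu_n(x)\ge\frac1d-4\mathcal D .
$$

If $\mathcal D\le1/(8d)$, it follows that $|z|\le Ct$. Lemma C.1(1) and (12) then give

$$
\mathcal D\le C(\delta+\mathcal D^2).
$$

Hence there is $D_0=D_0(d,\kappa)>0$ such that $\mathrm{OPT}\ge c\,\mathcal D$ whenever $\mathcal D\le D_0$.

### C.4 Lower Bound for Large Discrepancy

We claim that $\mathrm{OPT}$ is bounded away from $0$ over all catalogs with $\mathcal D\ge D_0$ and $|\frac1n\sum_iX_i|\le1-\eta$.

Otherwise, there is a sequence of such catalogs with $\mathrm{OPT}\to0$ whose empirical measures converge to some $\mu$. The condition on the mean prevents $\mu$ from being a point mass. Proposition 4.1 with $\kappa'=\kappa$ then forces $\mu=\sigma$. By Lemma C.1(3), $\mathcal D\to0$, which is a contradiction.

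Since $\mathcal D\le2$, the claim completes the proof of Proposition 4.2. ∎

### C.5 Proof of Corollary 4.3

The lower bound follows from Proposition 4.2 and Lemma C.1(3).

For the upper bound, partition $\mathcal S$ into $n$ regions of measure $1/n$ and diameter at most $s=C_dn^{-1/(d-1)}$. Their centroids $\bar y_i$ satisfy $1-|\bar y_i|^2\le s^2$, because the left side is the variance of a uniform point of the region. For large $n$, set $X_i=\bar y_i/|\bar y_i|$.

The rule given by the partition has $p_i=1/n$ and $|z_i|\le s^2/n$. By Lemma C.1(1), $\mathcal D\le s^2$. Linear test functions show that $|\frac1n\sum_iX_i|\le\mathcal D$, which is at most $\frac12$ for large $n$. Proposition 4.2 concludes. ∎

## D Random Uniform Catalogs (Proof of Proposition 4.4)

In this appendix, constants depend only on $d$. By (6), $n\zeta$ is within constant factors of $m$. Note also that $n\ge m$.

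### D.1 Upper Bound

Proposition 3.1 and Lemma A.1 give $\mathrm{OPT}_{\rm lift}\le C\Delta_\kappa$. On $\mathcal S$, each score in (2) has the form

$$
\ell(y)=\beta+\langle w,y-x\rangle-\tfrac\kappa2|y-x|^2,\qquad x\in\mathcal S,\quad|\beta|\le1,\quad|w|\le\sqrt\kappa .
$$

With $s=\sqrt\kappa\,|y-x|$, it satisfies

$$
-\tfrac32-s^2\le\ell(y)\le1+s-\tfrac12s^2\le\tfrac32. \tag{13}
$$

Let $\mathcal F$ be the class of maxima of the constant $-\frac32$ and finitely many such functions. This class does not depend on the catalog. By (13), truncating $\max_i\ell_i$ from below at $-\frac32$ increases it by at most $\kappa\operatorname{dist}(y,\mathcal X_n)^2$. Since $\beta_i=\ell_i(X_i)$, we obtain

$$
\Delta_\kappa\le\sup_{\phi\in\mathcal F}\int\phi\,d(\mu_n-\sigma)+\kappa\int\operatorname{dist}(y,\mathcal X_n)^2d\sigma(y).
$$

We have $\mathbb P(\operatorname{dist}(y,\mathcal X_n)>s)\le e^{-cns^{d-1}}$, so the last term has expectation at most $Cm^{-2/(d-1)}$.

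To bound the supremum, put $\varrho=(4d\kappa)^{-1/2}$. Partition $\mathcal S$ into $N\le C\kappa^{(d-1)/2}$ regions of measure $1/N$ and diameter at most $\varrho$. After a rotation, a given region lies in the image of the chart

$$
y(u)=\big(\varrho u,\sqrt{1-\varrho^2|u|^2}\big),\qquad u\in[-1,1]^{d-1}.
$$

The first and second derivatives of this chart are $O(\kappa^{-1/2})$ and $O(\kappa^{-1})$.

Suppose that a score $\ell$ exceeds $-\frac32$ somewhere on the image of the chart. By (13), its center $x$ then satisfies $|y(u)-x|\le C\kappa^{-1/2}$ on the whole cube. So the first two derivatives of $\ell\circ y$ are bounded by a constant. There is therefore a constant $C_0$ such that, for every $\phi\in\mathcal F$, the function $\phi(y(u))+C_0|u|^2$ is convex, with sup norm and Lipschitz constant at most $C$.

Bronshtein (1976) proved that a uniformly bounded, uniformly Lipschitz class of convex functions on $[-1,1]^{d-1}$ has sup-norm $s$-nets of log-cardinality at most $Cs^{-(d-1)/2}$. We combine this with Dudley's entropy bound (see Wainwright, 2019, Chapter 5). For any $k$ points $x_j$ of the region, independent random signs $\epsilon_j$ and any $t\in(0,1]$, it gives

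$$
\mathbb E\sup_{\phi\in\mathcal F}\Big|\sum_{j\le k}\epsilon_j\phi(x_j)\Big|\le C\Big(kt+\sqrt k\int_t^2s^{-(d-1)/4}ds\Big).
$$

The number $k$ of embeddings in a region satisfies $\mathbb Ek=n/N$ and $\mathbb E\sqrt k\le\sqrt{n/N}$. Symmetrizing and summing over the regions gives

$$
\mathbb E\sup_{\phi\in\mathcal F}\int\phi\,d(\mu_n-\sigma)\le C\Big(t+m^{-1/2}\int_t^2s^{-(d-1)/4}ds\Big).
$$

The choice $t=m^{-2/(d-1)}$ yields the three stated rates.

### D.2 Lower Bound

We use a test statistic that is nonnegative under every rounding rule but fluctuates around zero under B-exp.

**The test function.** For $x,y\in\mathcal S$, let

$$
K(x,y)=\int g(V,x)f_V(y)\,d\sigma(V)=e^{-\kappa}\,\frac{Z(\kappa|x+y|)}{Z(\kappa)}.
$$

By (6), the constant $K_0=K(x,x)$ lies in $[c,1]$. We have $|x+y|\le2-\frac14|x-y|^2$, and the right side lies in $[1,2]$. Also, $Z$ is increasing and $(\log Z)'\ge A(1)$ on $[\kappa,2\kappa]$. Hence $K(x,y)\le K_0e^{-A(1)\kappa|x-y|^2/4}$, and so

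$$
K_0-K(x,y)\ge c\min(1,\kappa|x-y|^2). \tag{14}
$$

Set $\chi(V,x)=K_0-g(V,x)$. Then $|\chi|\le1$ and $\int\chi(V,x)f_V(x)\,d\sigma(V)=0$.

**Value under a rule.** For any rule, let

$$
T_i=\int\chi(V,X_i)P^r_V(i)\,d\sigma(V)=\int r_i(y)\big(K_0-K(X_i,y)\big)d\sigma(y).
$$

By (14) and (5),

$$
T_i\ge0,\qquad\sum_iT_i\ge c\,m^{-2/(d-1)}. \tag{15}
$$

**Value under B-exp.** Define

$$
h(x,y)=\int\chi(V,x)f_V(x)f_V(y)\,d\sigma(V),\qquad S_i=\frac1n\sum_{j\ne i}h(X_i,X_j).
$$

The kernel $h$ satisfies

$$
|h|\le1/\zeta,\qquad\int|h(x,y)|\,d\sigma(y)\le1,\qquad\int h(x,y)\,d\sigma(y)=0. \tag{16}
$$

Insert the identity $1/W=2-W+(W-1)^2/W$ into $B_V(i)=f_V(X_i)/(nW)$ and integrate against $\chi(V,X_i)$. The constant term contributes zero. The term $-W$ contributes $-S_i/n-h(X_i,X_i)/n^2$. In the last term, summing $f_V(X_i)/n$ over $i$ cancels the denominator. Therefore

$$
\sum_i\Big|\int\chi(V,X_i)B_V(i)\,d\sigma(V)+\frac{S_i}n\Big|\le\Xi,\qquad\text{where }\ \Xi=\frac1{n\zeta}+\int(W-1)^2d\sigma .
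$$

Since $\mathbb E(W(V)-1)^2\le\frac1n\int f_V^2\,d\sigma\le1/(n\zeta)$, we have $\mathbb E\,\Xi\le C/m$.

**Comparison.** As $|\chi|\le1$, every rule satisfies

$$
2\,\mathrm{err}_{\rm av}(r)\ge\sum_i|T_i+S_i/n|-\Xi .
$$

For $T\ge0$, the number $|T+s|$ is at least $s^+=\max(s,0)$ and at least $T+s$, so it is at least their average. Together with (15), this gives a bound that no longer involves the rule:

$$
2\,\mathrm{OPT}\ge c\,m^{-2/(d-1)}+\frac1{2n}\sum_i(S_i^++S_i)-\Xi .
$$

By (16), $\mathbb ES_i=0$. Taking expectations,

$$
2\,\mathbb E\,\mathrm{OPT}\ge c\,m^{-2/(d-1)}+\tfrac14\mathbb E|S_1|-C/m. \tag{17}
$$

**Size of the fluctuations.** If $V$ has the vMF law centered at $x$, then $\mathbb E\,g(V,x)=K_0$ and

$$
h(x,x)=-\operatorname{Var}\big(g(V,x)\big)/\zeta .
$$

By the volume bounds and (6), the events $\sqrt\kappa|V-x|\le\frac12$ and $1\le\sqrt\kappa|V-x|\le2$ each have probability at least $c$. So $|h(x,x)|\ge c/\zeta$.

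The function $g(V,\cdot)$ is $\sqrt\kappa$-Lipschitz, so $h(x,\cdot)$ is $(\sqrt\kappa/\zeta)$-Lipschitz. Thus $|h(x,\cdot)|\ge c/\zeta$ on a cap of measure at least $c\zeta$. Combining this with (16),

$$
c/\zeta\le\int h(x,y)^2d\sigma(y)\le1/\zeta .
$$

Given $X_1$, the variable $S_1$ is a sum of independent centered terms. Hence

$$
\mathbb ES_1^2\ge\frac cm,\qquad \mathbb ES_1^4\le\frac3{(n\zeta)^2}+\frac1{(n\zeta)^3}\le\frac C{m^2}.
$$

Hölder's inequality gives $\mathbb E|S_1|\ge(\mathbb ES_1^2)^{3/2}(\mathbb ES_1^4)^{-1/2}\ge c\,m^{-1/2}$. For $m_0$ large enough, (17) proves the lower bound.

### D.3 Error of vMF-exp

Averaging over $V$ and using the equality in (7), every rule satisfies

$$
2\,\mathrm{err}_{\rm av}(r)\ge\sum_i|p_i-\tfrac1n|-\int|W-1|\,d\sigma .
$$

The last integral has expectation at most $Cm^{-1/2}$.

For vMF-exp, $p_i$ is the measure of the Voronoi cell of $X_i$. Choose $s$ so that a cap of Euclidean radius $s$ has measure $2/n$. If no other embedding lies within distance $2s$ of $X_1$, then $p_1\ge2/n$. For $m_0$ large enough, this event has probability at least $(1-C/n)^{n-1}\ge c$. Therefore

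$$
\mathbb E\sum_i|p_i-\tfrac1n|=\mathbb E|np_1-1|\ge c .
$$

Increasing $m_0$ once more gives $\mathbb E\,\mathrm{err}_{\rm av}\ge c/4$. ∎
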